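\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\allowdisplaybreaks

\title{Archimedean copulas with a closed-form inverse $h$-function\\ and their range of tail dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vine copula simulation and copula quantile regression rely on the inverse of the $h$-function, the conditional distribution function of a bivariate copula. The recently introduced FRA1 copula is an Archimedean copula with full-range tail dependence and a closed-form density and $h$-function, but its inverse $h$-function is computed by root finding. We ask whether some other full-range Archimedean family could avoid this step, and prove that none can. To do so, we determine all Archimedean copulas with an analytic generator whose $h$-function and inverse $h$-function are both elementary. The generator is algebraic up to an exponential or elliptic change of variable, or it is a power function, or its graph is a Lam\'e curve whose exponents satisfy a rationality condition. None of these copulas has intermediate lower tail dependence. If algebraic equations may be solved only by radicals, the upper tail is restricted as well: strict generators attain every upper tail dependence coefficient above $2-2^{3/4}$, but only countably many below it. We also find the exact parameter sets on which the Gumbel, Joe, BB1, BB6, BB7, BB8 and FRA1 copulas have a closed-form inverse $h$-function.
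\end{abstract}

\section{Introduction}

A bivariate copula is convenient in applications when its density, its $h$-function $h(u\mid v)=\mathbb P(U\le u\mid V=v)$, and the inverse $h^{-1}(q\mid v)$ can all be written down. The first two give the likelihood of a vine copula model. The third is needed on every edge to simulate from the model \cite{Aas2009}, and it is the regression function in copula quantile regression \cite{Bernard2015,Kraus2017}. A second desirable property is full-range tail dependence, which lets a single family describe both asymptotic dependence and asymptotic independence \cite{Hua2017,Su2017,Gong2022}.

Hua \cite{Hua2026} comes close to combining these properties. The FRA1 copula of that paper is Archimedean and has full-range tail dependence in both tails. Its table of closed-form quantities contains the distribution function, the density and the $h$-function, while the inverse $h$-function is left to a root finder. Further full-range Archimedean families are anticipated there, so it is natural to ask whether a better generator could complete the table. More generally, which Archimedean copulas have a closed-form $h$-function with a closed-form inverse, and what tails can they have?

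The copula literature treats the inverse $h$-function one family at a time. Formulas are known for the Clayton, Frank and Ali--Mikhail--Haq (AMH) copulas, while families such as Gumbel and BB1 are inverted numerically; see \cite{Aas2009,Joe2014}. We know of no general criterion. In differential algebra, Ritt \cite{Ritt1925} described the elementary functions with an elementary inverse, and Risch \cite{Risch1979} gave an algebraic proof. Individual transcendental equations, including that of the Lambert $W$ function, are treated in \cite{Rosenlicht1969,Bronstein2008}, and \cite{Jaoui2025} is a recent study of solvability in finite terms based on the Ax--Schanuel theorem. Our problem differs in that a function and its derivative must be invertible together, and the generator itself is not assumed to be elementary.

We solve this problem completely for analytic generators, which include all completely monotone ones. The results are as follows.
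\begin{enumerate}
\item (Classification) The $h$-function and its inverse are both elementary exactly for three types of generators, listed in Proposition~\ref{prop:class}.
\item (Lower tail) No such copula has a lower tail order strictly between $1$ and $2$. Hence the root finder cannot be removed from any full-range Archimedean family.
\item (Upper tail) The full range can be attained in the upper tail. For strict generators this fails once algebraic equations must be solved by radicals, with a sharp threshold at $\lambda_U=2-2^{3/4}\approx0.318$.
\item (Parametric families) The exact closed-form parameter sets are found for the common families and for FRA1. For BB1 and BB7, the set is a dense countable union of curves.
\end{enumerate}

Sections~\ref{sec:arch} and \ref{sec:closed} fix the terminology. Section~\ref{sec:class} states the classification, Section~\ref{sec:tails} gives its consequences for the tails, and Section~\ref{sec:families} applies it to parametric families. Section~\ref{sec:conclude} contains some final comments. The proofs are collected in the appendices.

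\subsection{Archimedean copulas and tail dependence}
\label{sec:arch}
A \emph{generator} is a continuous convex function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. Let $t^*=\inf\{t:\psi(t)=0\}\in(0,\infty]$, and let $\phi$ be the inverse of $\psi$ on $[0,t^*)$. The generator is \emph{strict} if $t^*=\infty$. Throughout, $\psi$ is real analytic and not affine on $(0,t^*)$; the affine case is the countermonotonic copula. The Archimedean copula is $C(u,v)=\psi(\phi(u)+\phi(v))$, and where $C(u,v)>0$,
\begin{align}
h(u\mid v)=\frac{\psi'(t+s)}{\psi'(s)},\qquad u=\psi(t),\quad v=\psi(s). \label{eq:h}
\end{align}

The lower tail dependence coefficient is $\lambda_L=\lim_{u\downarrow0}C(u,u)/u$. The lower tail order is $\kappa_L$ if $C(u,u)$ is regularly varying at zero with index $\kappa_L$ \cite{Hua2011}. The quantities $\lambda_U$ and $\kappa_U$ are defined in the same way from the survival copula. A family with \emph{full-range} dependence in a tail attains, in particular, every $\kappa\in(1,2)$ and every $\lambda\in(0,1)$ in that tail \cite{Su2017}. If $\psi(t)\sim ct^{-\beta}$ as $t\to\infty$, then $\lambda_L=2^{-\beta}$. If $1-\psi(t)\sim ct^{\alpha}$ as $t\downarrow0$, then $\lambda_U=2-2^{\alpha}$ \cite{Charpentier2009}.

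\subsection{Closed-form functions}
\label{sec:closed}
Let $\cM(I)$ be the field of complex-valued meromorphic functions on an open real interval $I$. For $f,g\in\cM(I)$ with $f$ nonconstant, $g$ is \emph{elementary in $f$} if it lies in a subfield reached from $\CC(f)$ by finitely many steps of the following kind: adjoin an element that is algebraic over the current field, or an exponential or a logarithm of one of its elements. This is Liouville's definition. We call $g$ \emph{explicit in $f$} if only exponentials and logarithms are adjoined. Explicit formulas may thus contain radicals, arbitrary powers, and trigonometric functions and their inverses, but not the root of a general quintic.

A function on an interval is called elementary, or explicit, if every subinterval contains a subinterval on which it is elementary, or explicit, in its argument. This allows for changes of branch.

We call an Archimedean copula \emph{tractable} if, for every $v\in(0,1)$, the function $u\mapsto h(u\mid v)$ on $\{u:C(u,v)>0\}$ and its inverse are both elementary. It is \emph{explicitly tractable} if both are explicit. Nothing is assumed about how the formulas depend on $v$.

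\section{Tractable Archimedean copulas}
\label{sec:class}

\begin{prop}
\label{prop:class}
An Archimedean copula is tractable if and only if its generator is of one of the following types on $(0,t^*)$.
\begin{enumerate}
\item \emph{(Algebraic type)} $P\bigl(X(t),Y(\psi(t))\bigr)=0$ for a nonzero complex polynomial $P$. Here $X(t)$ is $t$, $e^{ct}$ or a Weierstrass function $\wp(t)$, and $Y(u)$ is $u$ or $e^{c'u}$, with $c,c'\in\CC\setminus\{0\}$.
\item \emph{(Power type)} $\psi(t)=u_0+A|t-t_0|^{a}$, where $u_0,t_0,A$ are real, $t_0\notin(0,t^*)$, and $a$ is a real irrational number.
\item \emph{(Lam\'e type)} For real $t_0\notin(0,t^*)$ and $u_0\notin(0,1)$, nonzero real $A,B$, and real irrational $a,b$,
\begin{align}
A|t-t_0|^{1/a}+B|\psi(t)-u_0|^{1/b}=1\qquad\text{and}\qquad\frac{a-1}{b-1}\in\QQ. \label{eq:lame}
\end{align}
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:class}. The Frank and AMH copulas are of algebraic type. The Clayton copula is of algebraic or power type, depending on its parameter. Elliptic functions do occur: $\psi=1-\operatorname{sn}$, taken up to its first zero, is a non-strict generator of algebraic type.

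The reason for the condition in Eq.~\eqref{eq:lame} is as follows. Put $z=A|t-t_0|^{1/a}$, and write $(1-a,\,b-1)=\gamma\,(m,n)$ with coprime integers $m,n$. Then, for a constant $c>0$,
\begin{align}
|\psi'(t)|=c\,|z|^{1-a}|1-z|^{b-1}=c\,\bigl|z^m(1-z)^n\bigr|^{\gamma}, \label{eq:R}
\end{align}
so that inverting $\psi'$ amounts to solving a polynomial equation.

\begin{rmk}
For all three types, the formulas are elementary in $v$ as well. For the power and Lam\'e types, $\psi$, $\phi$, $\psi'$ and $(\psi')^{-1}$ are all elementary. For the algebraic type, $Y(C(u,v))$, $h(u\mid v)$ and the density are algebraic functions of $Y(u)$ and $Y(v)$. A tractable copula therefore has a closed-form distribution function and density too.
\end{rmk}

\section{Dependence properties}
\label{sec:tails}

The first consequence of the classification answers the question raised in the introduction.

\begin{prop}
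\label{prop:lower}
A tractable Archimedean copula satisfies exactly one of the following:
\begin{enumerate}
\item $C(u,u)=0$ for all small $u$;
\item $C(u,u)\sim cu^2$ as $u\downarrow0$, for some $c>0$;
\item $\lambda_L>0$.
\end{enumerate}
In particular, $\kappa_L\in(1,2)$ is impossible, and so is $\kappa_L=1$ with $\lambda_L=0$. No family of tractable Archimedean copulas has full-range dependence in the lower tail.
\end{prop}

The upper tail is more flexible, but its range depends on which notion of closed form is used.

\begin{prop}
\label{prop:upper}
\begin{enumerate}
\item[(a)] Every $\lambda_U\in(0,1)$ is attained by a tractable copula, and every $\kappa_U\in(1,2]$ by an explicitly tractable copula, with a completely monotone generator in each case.
\item[(b)] Every $\lambda_U\in(2-2^{3/4},1)$ is attained by an explicitly tractable copula with a completely monotone generator.
\item[(c)] If an explicitly tractable copula has a strict generator and $\lambda_U\le2-2^{3/4}$, then $\log_2(2-\lambda_U)$ is rational.
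\end{enumerate}
\end{prop}

Both propositions are proved in Appendix~\ref{app:tails}. By part (c), an explicitly tractable family with strict generators cannot be full-range in either tail. The threshold comes from the fact that four is the largest degree for which the general equation is solvable by radicals. Strictness is needed, since the generators $\max(1-t^{\alpha},0)$, $0<\alpha<1$, attain every $\lambda_U\in(0,1)$.

\begin{rmk}
Patching finitely many formulas together does not circumvent Proposition~\ref{prop:lower}. It remains true for a differentiable strict generator that is analytic only on a half-line $(T,\infty)$. Indeed, the proof of Proposition~\ref{prop:class} applies on that half-line, and the lower tail depends only on the behavior of $\psi$ at infinity.
\end{rmk}

\begin{rmk}
The requirement that $h$ itself be elementary cannot be omitted. For $\psi(t)=(1+\sqrt t)e^{-\sqrt t}$ we have $\kappa_L=\sqrt2$, and $h^{-1}(q\mid v)=\psi\bigl((\sqrt s-\log q)^2-s\bigr)$ is explicit in $q$. However, computing $s=\phi(v)$ requires the Lambert $W$ function.
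\end{rmk}

\section{Closed-form status of parametric families}
\label{sec:families}

We use the parametrizations of \cite{Joe2014}. Write $\psi^{\rm J}_\theta(t)=1-(1-e^{-t})^{1/\theta}$, $\theta\ge1$, for the Joe generator.

\begin{prop}
\label{prop:families}
The families in Table~\ref{tab:status} are tractable, respectively explicitly tractable, exactly under the conditions listed there.
\end{prop}

\begin{table}[H]
\centering\small
\caption{Closed-form status of the inverse $h$-function. For BB1, $r=(\delta-1)/(1+1/\theta)$. For BB7, $r=(1-1/\theta)/(1+\delta)$. For BB8, $0<\delta\le1$ and $\xi=1-(1-\delta)^\theta$. Here $\Theta=\{1,\frac43,\frac32,2,3,4\}$.}
\label{tab:status}
\begin{tabular}{llll}
\toprule
Family & Generator & Tractable & Explicitly tractable\\
\midrule
Gumbel & $\exp(-t^{1/\delta})$, $\delta\ge1$ & $\delta=1$ & $\delta=1$\\
Joe & $\psi^{\rm J}_\theta(t)$ & $\theta\in\QQ$ & $\theta\in\Theta$\\
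BB1 & $(1+t^{1/\delta})^{-1/\theta}$, $\theta>0$, $\delta\ge1$ & $r\in\QQ$ & $r\in\{0,\frac13,\frac12,1,2,3\}$\\
BB6 & $\psi^{\rm J}_\theta(t^{1/\delta})$, $\delta\ge1$ & $\delta=1$, $\theta\in\QQ$ & $\delta=1$, $\theta\in\Theta$\\
BB7 & $1-\{1-(1+t)^{-1/\delta}\}^{1/\theta}$, $\theta\ge1$, $\delta>0$ & $r\in\QQ$ & $r\in\{0,\frac14,\frac13,\frac12,\frac23,\frac34\}$\\
BB8 & $\delta^{-1}\{1-(1-\xi e^{-t})^{1/\theta}\}$, $\theta\ge1$ & $\theta\in\QQ$ & $\theta\in\Theta$\\
\bottomrule
\end{tabular}
\end{table}

For example, on the curve $\delta=2+1/\theta$, the BB1 copula is dependent in both tails and has
\begin{align}
h^{-1}(q\mid v)=\bigl\{1+(x^\delta-y^\delta)^{1/\delta}\bigr\}^{-1/\theta},\quad
y=v^{-\theta}-1,\quad x=\frac{\sqrt{1+4y(1+y)q^{-1/(\delta-1)}}-1}{2}. \notag
\end{align}

We now recall the FRA1 generator $\psi=G_\eta\circ W_\theta$, $\eta,\theta\in[-1,1)$, from \cite{Hua2026}. For $0\le p\le1$, with $p=0$ understood as a limit, let
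\begin{align}
F_p(x)=\frac{\cosh(p\arcosh(1+x))-1}{p^2},\qquad
J_p(t)=\frac1{F_p^{-1}(F_p(1/t)+1)-F_p^{-1}(1)}. \notag
\end{align}
Then $G_\eta=\exp(-F_{-\eta})$ for $\eta\le0$, and $G_\eta=(1+F_\eta/b_\eta)^{-b_\eta}$ with $b_\eta=(1-\eta)/\eta^2$ for $\eta>0$. Also $W_\theta=J_{-\theta}$ for $\theta\le0$, and $W_\theta(t)=J_0\bigl((1+t^{1-\theta})^{1/(1-\theta)}-1\bigr)$ for $\theta>0$.

\begin{prop}
\label{prop:fra}
The FRA1 copula is tractable if and only if either $(\eta,\theta)=(-1,-1)$, or $\eta>0>\theta$ and both parameters are rational.
\end{prop}

Propositions~\ref{prop:families} and \ref{prop:fra} are proved in Appendix~\ref{app:families}.

\section{Concluding remarks}
\label{sec:conclude}

The FRA1 copula has an elementary density, distribution function and $h$-function together with full-range tail dependence. Our results show that the inverse $h$-function cannot be added to this list within the Archimedean class. The obstacle is intermediate dependence in the lower tail. Passing to the survival copula only moves it to the other tail.

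The results concern conditional inversion. They do not restrict frailty-based sampling, which uses additional random variables, and they do not apply to non-Archimedean copulas. We have not determined which generators of algebraic type are explicitly tractable, and hence which of the countably many values in Proposition~\ref{prop:upper}(c) occur.

\appendix

\section{Proof of Proposition \ref{prop:class}}
\label{app:class}

We use four known results.
\begin{enumerate}
\item[(S1)] Let $x_i,y_i\in\cM(I)$ satisfy $x_i'=y_i'/y_i$ for $1\le i\le n$, where $n\ge1$. If $x_1',\dots,x_n'$ are linearly independent over $\QQ$, then $\trdeg_\CC\CC(x_1,\dots,x_n,y_1,\dots,y_n)\ge n+1$ (Theorem~3 of \cite{Ax1971}).
\item[(S2)] If $f$ and $g$ are elementary in each other, then on a subinterval there is a chain $f=f_0,f_1,\dots,f_n=g$ in which each function is an algebraic function, an exponential or a logarithm of the preceding one \cite{Ritt1925,Risch1979}.
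\item[(S3)] Let $f$ be nonconstant and holomorphic near $0$. If $f(t)$, $f(s)$, $f(t+s)$ are algebraically dependent, then $f$ is algebraic over $\CC(X)$, where $X(t)$ is $t$, $e^{ct}$ or $\wp(t)$ (Weierstrass; see \cite{Phragmen1885,Villarino2012}).
\item[(S4)] An algebraic function that is explicit has a solvable monodromy group (\cite{Khovanskii2014}; Corollary~7 of \cite{Khovanskii2019}).
\end{enumerate}

The proof organizes Ritt's chains into a forest. The dimension count in Eq.~\eqref{eq:count} is the usual predimension argument for exponential fields \cite{Kirby2009}. Lemma~\ref{lem:fixed} adapts the familiar fact that a bounded orbit in a tree has a fixed center \cite{Serre1980}.

\medskip
For nonconstant $f\in\cM(I)$, let $[f]$ be the field of elements of $\cM(I)$ that are algebraic over $\CC(f)$. These fields are the \emph{vertices} of a graph. Distinct vertices intersect in $\CC$. If $f,g$ are nonconstant elements of a vertex, then $g'/f'$ lies in that vertex.

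Whenever $x'=y'/y\ne0$, we join $[x]$ and $[y]$ by an \emph{edge}; they are distinct by (S1). We say that $(x,y)$ \emph{represents} the edge, with \emph{rate} $x'$, \emph{additive end} $[x]$ and \emph{multiplicative end} $[y]$.

Let $\cT$ be a finite connected subgraph, with one or more representatives chosen for each edge. Let $V_\cT$ be the $\QQ$-span of their rates. Let $\cF_\cT$ be the field of elements of $\cM(I)$ algebraic over the compositum of the vertices of $\cT$. Then
\begin{align}
\trdeg_\CC\cF_\cT=\dim_\QQ V_\cT+1. \label{eq:count}
\end{align}
To see this, start from one vertex and attach the representatives one at a time. If the new rate is in the span of the earlier ones, integrating the relation shows that both ends are algebraic over the earlier field. Otherwise the transcendence degree rises by at most one. The reverse inequality is (S1).

By Eq.~\eqref{eq:count}, an edge attached to $\cT$ has both ends contained in $\cF_\cT$ if and only if its rate is in $V_\cT$. Also, two pairs represent the same edge if and only if the ratio of their rates is rational.

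\begin{lemma}
\label{lem:forest}
\begin{enumerate}
\item[(a)] Edges with proportional rates have the same additive end. If two distinct edges meet at $K$ and their rates have a constant ratio, then $K$ is the additive end of both, and the ratio is not rational.
\item[(b)] Let $L_0,L_1,\dots,L_k$ be a walk without backtracking, where $L_0$ is a vertex of $\cT$ and $L_1\not\subset\cF_\cT$. Then $L_1,\dots,L_k$ are algebraically independent over $\cF_\cT$.
\item[(c)] The graph is a forest. The vertices of a path are algebraically independent, and its rates are linearly independent over $\QQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x_2'=cx_1'$, then $[x_2]=[x_1]$. If this vertex were not $K$, both edges would join it to $K$, and they would coincide. A rational ratio would also make them coincide.

(b) By induction, enlarging $\cT$ at each step, it suffices to show that $L_2$ is not algebraic over $\cF_\cT L_1$. Suppose that it is. Let $(x_1,y_1)$ and $(x_2,y_2)$ represent the first two edges, with rates $\nu_1,\nu_2$. By Eq.~\eqref{eq:count}, $N\nu_2-M\nu_1\in V_\cT$ for integers $N\neq0$ and $M$. Hence
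\begin{align}
Nx_2-Mx_1\in\cF_\cT,\qquad y_2^Ny_1^{-M}\in\cF_\cT. \notag
\end{align}
Note that $L_1\cap\cF_\cT=\CC$. If $x_1\in L_0$, then $x_2\in\cF_\cT$, so both $y_1$ and $y_2$ lie in $L_1$, and $y_2^Ny_1^{-M}$ is constant. If $y_1\in L_0$, then $y_2\in\cF_\cT$, so both $x_1$ and $x_2$ lie in $L_1$, and $Nx_2-Mx_1$ is constant. In either case $N\nu_2=M\nu_1$, which contradicts (a).

(c) Apply (b) with $\cT$ a single vertex, and use Eq.~\eqref{eq:count}.
\end{proof}

Write $f_s(t)=f(t+s)$, and $K_s=[f_s]$ if $K=[f]$. Restriction to a subinterval, translation and complex conjugation are injective on vertices and send edges to edges. Since the graphs are forests, these operations preserve paths and the distance $d$ between connected vertices. In the rest of this appendix, $w=\psi'$, and $X$ denotes a function of the form $t$, $e^{ct}$ or $\wp(t)$. Such a function satisfies $X'\in[X]$ and $[X_s]=[X]$.

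\begin{lemma}
\label{lem:fixed}
If $C$ is tractable, then on some interval $I\subset(0,t^*)$ the vertices $[\psi]$, $[w]$ and $[X]$ lie in one component, for some $X$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:h} and (S2), the following holds for each $s\in(0,t^*)$:
\begin{equation}
\text{every subinterval of $(0,t^*-s)$ contains one on which $[\psi]$ and $[w_s]$ are connected.} \label{eq:star}
\end{equation}
There are only countably many intervals with rational endpoints. So there are a bounded interval $I_0$ and an uncountable set $\Sigma$ such that $[\psi]$ and $[w_s]$ are connected on $I_0$ for all $s\in\Sigma$. We may assume that the diameter of $\Sigma$ is less than a third of the length of $I_0$.

Let $r$ be the least integer for which some vertex $K$ in the component of $[\psi]$ has distance $r$ from $[w_s]$ for uncountably many $s\in\Sigma$. Fix such a $K$, and keep only those $s$ in $\Sigma$. By minimality, each edge at $K$ lies on the path from $K$ to $[w_s]$ for only countably many $s\in\Sigma$.

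\emph{The vertex $K$ is fixed by translations.} Let $s_1,s_2\in\Sigma$ and $\delta=s_1-s_2$, and work on the middle third of $I_0$. Both $K$ and $K_\delta$ are connected to $[w_{s_1}]$. Suppose that $K\ne K_\delta$. For all but countably many $s\in\Sigma$, the paths from $[w_s]$ to $K$, from $K$ to $K_\delta$, and from $K_\delta$ to $[w_{s+\delta}]$ join without backtracking. Then
\begin{align}
d([w_s],[w_{s+\delta}])=2r+d(K,K_\delta)>2r. \notag
\end{align}
But this pair of vertices is the translate by $s-s_2$ of the pair $[w_{s_2}],[w_{s_1}]$, whose distance is at most $2r$. Hence $K=K_\delta$.

\emph{The vertex $K$ has an addition theorem.} Write $K=[x]$, and put $f(t)=x(t_1+t)$, where $t_1$ is a point of the middle third at which $x$ is holomorphic. Take $s_2$ to be a condensation point of $\Sigma$. Then $f(t)$ and $f(t+\delta)$ are algebraically dependent for uncountably many small $\delta$. For some $N$, the functions $f(t)^if(t+\delta)^j$, $0\le i,j\le N$, are therefore linearly dependent for uncountably many $\delta$. Their Wronskian with respect to $t$ is holomorphic in $(t,\delta)$, so it vanishes identically on a small bidisc.

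Let $\cM_t$ and $\cM_\delta$ be the fields of meromorphic functions of $t$ alone and of $\delta$ alone on this bidisc. The Wronskian criterion gives a linear relation over $\cM_\delta$. Thus $f(t+\delta)$ is algebraic over $\cM_\delta(f(t))$, and by symmetry also over $\cM_t(f(\delta))$. Choose transcendence bases of $\cM_t$ and $\cM_\delta$ that contain $f(t)$ and $f(\delta)$. Their union is algebraically independent, and an element algebraic over two subsets of an independent set is algebraic over their intersection. So $f(t+\delta)$ is algebraic over $\CC(f(t),f(\delta))$. By (S3), $K=[X]$ for some $X$.

Thus $[X]$ and $[\psi]$ are connected on $I_0$. Take a small $s>0$. By \eqref{eq:star}, there is an interval $I_1$, with $I_1$ and $I_1+s$ contained in $I_0$, on which $[X]$ is connected to $[w_s]$. By translation, $[X]$ is connected to $[w]$ on $I=I_1+s$.
\end{proof}

\begin{lemma}
\label{lem:radical}
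Suppose that $t$, $\psi(t)$ and $z(t)$ are explicit functions of one another, and that $|\psi'|=c|R(z)|^\gamma$, where $\gamma\ne0$ and $R(z)=z^m(1-z)^n$ with coprime integers $m,n$. Then $C$ is tractable. It is explicitly tractable if and only if $N:=\max(|m|,|n|,|m+n|)\le4$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:h}, $h(\cdot\mid v)$ is the composition of $R$ with two explicit maps that have explicit inverses. So it is explicit, its inverse is elementary, and its inverse is explicit if and only if a local inverse of $R$ is. The degree of $R$ is $N$, so radicals suffice when $N\le4$.

Let $N\ge5$. Then $mn(m+n)\ne0$. After a M\"obius transformation permuting $0,1,\infty$, and replacing $R$ by $\pm R^{\pm1}$, we may assume that $m,n>0$ and $m+n=N$. The monodromy around $\infty$ is an $N$-cycle, which we write as $i\mapsto i+1$ modulo $N$. The only other critical values are $0$ and $R(m/N)$, and the monodromy around the latter is a transposition $(i,\,i+k)$. The product of these two permutations has cycle lengths $k$ and $N-k$. It is the monodromy around $0$, so these lengths are $m$ and $n$. Hence $\gcd(k,N)=1$, and the transpositions $(j,\,j+k)$ generate the symmetric group of degree $N$. This group is not solvable, and (S4) applies.
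\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:class}.}

\medskip
\underline{Part I: Sufficiency.} For the power type, $\psi$, $\psi'$ and their inverses are explicit. For the Lam\'e type, use Eq.~\eqref{eq:R} and Lemma~\ref{lem:radical}. For the algebraic type, $Y(\psi)\in[X]$. Both $Y'(\psi)$ and the derivative of $Y(\psi)$ then lie in $[X]$, and hence so does $w$. Since $w$ is nonconstant,
\begin{align}
[w_s]=[w]=[X]=[Y(\psi)]. \label{eq:algtype}
\end{align}
Thus $h(u\mid v)$ and $Y(u)$ are algebraic functions of each other.

\medskip
\underline{Part II: The path from $[X]$ to $[\psi]$.} Now let $C$ be tractable, and take $I$ as in Lemma~\ref{lem:fixed}. Choose $X$ so that the path $[X]=K_0,K_1,\dots,K_n=[\psi]$ is as short as possible. Let $(x_j,y_j)$ represent the edge between $K_{j-1}$ and $K_j$, with rate $\omega_j$. Put $\omega_0=1$ and $\omega_{n+1}=w$. Then
\begin{align}
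\rho_i:=\omega_{i+1}/\omega_i\in K_i\quad(0\le i\le n),\qquad w=\rho_0\rho_1\cdots\rho_n. \notag
\end{align}
The function $\rho_0$ is not constant. For $n=0$, this holds because $\psi$ is not affine. For $n\ge1$, a constant $\omega_1=c$ would make $K_1$ equal to $[t]$ or $[e^{ct}]$, contrary to minimality.

Let $\cF$ and $V$ be the field and the space of rates of this path. By Lemma~\ref{lem:forest}(c), there are unique derivations $D_i:\cF\to\cM(I)$ that agree with $d/dt$ on $K_i$ and vanish on each $K_j$, $j\ne i$. Their sum is $d/dt$, and $D_iw/w=\rho_i'/\rho_i$.

Suppose first that $[w]$ is on the path. Since $D_0w\ne0$, we have $[w]=K_0$, and $\rho_1,\dots,\rho_n$ are constant. Then $\omega_1,\dots,\omega_n$ are all proportional to $\psi'$, so every edge of the path has additive end $[\psi]$. Hence either $n=0$, or $n=1$ and $K_0=[e^{c'\psi}]$. The generator is of algebraic type, since an algebraic relation on $I$ extends to $(0,t^*)$.

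\medskip
\underline{Part III: The branch leading to $[w]$.} Suppose from now on that $[w]$ is not on the path. Let $K_m=L_0,L_1,\dots,L_k=[w]$, $k\ge1$, be the shortest connection from the path to $[w]$, with rates $\nu_1,\dots,\nu_k$. Since $w\in\cF$, Lemma~\ref{lem:forest}(b) shows that every $L_j$ is contained in $\cF$: a walk that leaves $\cF$ cannot return to it. By Eq.~\eqref{eq:count}, every $\nu_j$ lies in $V$.

Call $f$ a \emph{sum} if $f=\sum f_i$, and a \emph{product} if $f=\prod f_i$, with $f_i\in K_i$. Put $\partial f=f'$ for a sum and $\partial f=f'/f$ for a product. The function $w$ is a product. Each edge of the branch has a representative $(\sum n_ix_i,\prod y_i^{n_i})$ with integers $n_i$, which consists of a sum and a product.

Let $f,g$ be nonconstant elements of some $L_j$, $j\ge1$, each a sum or a product. Then $\partial g/\partial f\in L_j$. Choose $i$ with $D_if\ne0$. Since $D_ig=(g'/f')D_if$, the ratio $\partial g/\partial f$ equals the ratio of the $i$th terms of $\partial g$ and $\partial f$, and this lies in $K_i$. As $L_j\cap K_i=\CC$, the ratio is constant.

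It follows that $\nu_1,\dots,\nu_k$ are all proportional to $w'/w$. The edges of the branch therefore share an additive end, which is $[\log w]\ne[w]$. There are only two possibilities: $k=1$ and the additive end is $K_m$, or $k=2$ and it is $L_1$.

In both cases, the last edge is represented by $(\log w,w)$, so that $w'/w=\sum_{j=1}^nc_j\omega_j$ with $c_j\in\QQ$. A power of $w$ is then a constant multiple of a monomial in the $y_j$. Applying $D_i$ gives
\begin{align}
\frac{\rho_i'}{\rho_i}=\sum_{j:\ y_j\in K_i}c_j\omega_j,\qquad 0\le i\le n. \label{eq:rho}
\end{align}

\medskip
\underline{Part IV: The case $k=1$.} Here $\sum c_jx_j\in K_m$. Apply $D_i$ for $i\ne m$, and use the independence of the $\omega_j$ over $\QQ$. This gives $c_j=0$ unless $x_j\in K_m$. The edge $L_0L_1$ is not on the path, so at least two coefficients are nonzero. They must be $c_m$ and $c_{m+1}$, with $y_m\in K_{m-1}$ and $y_{m+1}\in K_{m+1}$.

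By Eq.~\eqref{eq:rho}, $\rho_i$ is nonconstant exactly for $i=m\pm1$. Hence $m=1$ and $\rho_1$ is constant. For $i=0$, Eq.~\eqref{eq:rho} reads $\omega_1'=c_1\omega_1^2$, so that
\begin{align}
-c_1\omega_1=\frac1{t-t_0},\qquad K_0=[t], \label{eq:t0}
\end{align}
for some $t_0\in\CC$. Therefore $w'/w=(c_1+c_2\rho_1)\omega_1=\mu/(t-t_0)$ with a constant $\mu\ne0$. Since $w$ is real, $\mu$ and $t_0$ are real. Since $[w]\ne[t]$, $\mu$ is irrational. Integration gives the power type with $a=\mu+1$. The formula extends to $(0,t^*)$, and $t_0\notin(0,t^*)$ because $\psi$ is analytic there.

\medskip
\underline{Part V: The case $k=2$.} Now $K_m$ is the multiplicative end of the edge $L_0L_1$. The argument of Part IV, applied to the product instead of the sum, gives
\begin{align}
\nu_1=e_m\omega_m+e_{m+1}\omega_{m+1},\qquad e_m,e_{m+1}\in\QQ\setminus\{0\},\qquad y_m,y_{m+1}\in K_m. \notag
\end{align}
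By Lemma~\ref{lem:forest}(a), $w'/w=\gamma\nu_1$ with $\gamma\in\CC\setminus\QQ$. Hence $\sum c_jx_j-\gamma(e_mx_m+e_{m+1}x_{m+1})$ is constant. Applying $D_i$ for $i\ne m\pm1$ shows that $c_j=0$ unless $x_j\in K_{m\pm1}$. Next apply $D_{m-1}$ and $D_{m+1}$. Because $\gamma\notin\QQ$, the edges $m-1$ and $m+2$ must exist, with $x_{m-1}\in K_{m-1}$, $x_{m+2}\in K_{m+1}$ and $c_{m-1}c_{m+2}\ne0$, and
\begin{align}
c_{m-1}\omega_{m-1}=(\gamma e_m-c_m)\omega_m,\qquad c_{m+2}\omega_{m+2}=(\gamma e_{m+1}-c_{m+1})\omega_{m+1}. \label{eq:outer}
\end{align}
By Eq.~\eqref{eq:rho}, the least $i$ with $\rho_i$ nonconstant is $m-2$. So $m=2$, and Eq.~\eqref{eq:rho} becomes
\begin{align}
\rho_0'/\rho_0=c_1\omega_1,\qquad \rho_2'/\rho_2=c_2\omega_2+c_3\omega_3,\qquad \rho_4'/\rho_4=c_4\omega_4, \notag
\end{align}
with all other $\rho_i$ constant.

The first equation gives Eq.~\eqref{eq:t0} again. By the third, $w=\omega_4\rho_4\cdots\rho_n$ is a constant multiple of $\rho_4'$. Hence $\psi'/(\psi-u_0)=c_4\omega_4$ for some $u_0\in\CC$.

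In the second equation, $\rho_2=\omega_3/\omega_2$ is nonconstant by Lemma~\ref{lem:forest}(a), so $c_2$ and $c_3$ are not both zero. If $c_3=0$, then $\rho_2'=c_2\omega_3$, and $x_3\in K_2$. If $c_2=0$, then $(1/\rho_2)'=-c_3\omega_2$, and $x_2\in K_2$. Both are impossible, since $K_2$ is the multiplicative end of these edges. So $c_2c_3\ne0$, and the function $z=c_3\rho_2/(c_2+c_3\rho_2)$ satisfies
\begin{align}
\frac{z'}{z}=c_2\omega_2,\qquad\frac{(1-z)'}{1-z}=-c_3\omega_3. \notag
\end{align}
Together with Eq.~\eqref{eq:outer}, this gives
\begin{align}
\frac1{t-t_0}=a\,\frac{z'}z,\qquad\frac{\psi'}{\psi-u_0}=b\,\frac{(1-z)'}{1-z},\qquad a=1-\frac{\gamma e_2}{c_2},\quad b=1-\frac{\gamma e_3}{c_3}. \label{eq:ab}
\end{align}
Thus $a,b\notin\QQ$, and $(a-1)/(b-1)$ is a nonzero rational number.

\emph{The constants are real.} Complex conjugation fixes $[t]$ and $[\psi]$, and hence every edge of the path between them. So $\bar\omega_j$ is a rational multiple of $\omega_j$, that is, $\bar\omega_j=\pm\omega_j$. For $j=1,4$, this shows that $t_0$ and $u_0$ are real. For $j=2,3$, it shows that each of $a,b$ is real or purely imaginary. As $(a-1)/(b-1)$ is real, either both are real or both are imaginary. In the latter case Eq.~\eqref{eq:ab} makes $|z|$ and $|1-z|$ constant, which is impossible for nonconstant $z$. So $a$ and $b$ are real. Then $z'/z$ and $z'/(1-z)$ are real, and hence so is $z$. Integrating Eq.~\eqref{eq:ab} gives Eq.~\eqref{eq:lame} on a subinterval.

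\emph{The relation holds on all of $(0,t^*)$.} It continues analytically as long as $t\ne t_0$ and $\psi(t)\ne u_0$. Suppose that it reaches a first point $t_1\in(0,t^*)$ at which one of these conditions fails. Since $\psi'(t_1)\ne0$, on one side of $t_1$ it takes the form
\begin{align}
\tau^{\epsilon_1/a}g_1(\tau)+\tau^{\epsilon_2/b}g_2(\tau)=1,\qquad \tau=|t-t_1|. \notag
\end{align}
Here $g_1,g_2$ are analytic and nonzero at $0$, and $\epsilon_1,\epsilon_2\in\{0,1\}$ are not both zero. If exactly one $\epsilon_i$ is nonzero, the terms with irrational exponents cannot cancel. If both are nonzero, the left side has no constant term. This contradiction completes the proof. \hfill$\square$

\section{Proofs of Propositions \ref{prop:lower} and \ref{prop:upper}}
\label{app:tails}

In this appendix and the next, $c$, $c'$ and $\epsilon$ denote positive constants that may change from line to line.

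\begin{lemma}
\label{lem:tails}
Let $\psi$ be a strict generator of a tractable copula.
\begin{enumerate}
\item[(a)] If $\psi$ is of algebraic type, then as $t\to\infty$, either $\psi(t)\sim ct^{-\beta}$ with rational $\beta>0$, or $\psi(t)=ce^{-c't}\{1+O(e^{-\epsilon t})\}$. Moreover, $\phi(1-y)$ is a convergent Puiseux series in $y$ for small $y>0$.
\item[(b)] If $\psi$ is of power or Lam\'e type, then $\psi(t)\sim ct^{-\beta}$ with $\beta>0$. Either $\psi$ is analytic at $0$, or it is of Lam\'e type and has one of the following forms, with $k>0$:
\begin{center}
\begin{tabular}{llll}
 & $\psi(t)$ & range & $(\alpha,\alpha',\beta)$\\
\midrule
\textup{(L1)} & $(1+kt^{1/a})^b$ & $b<0,\ a>1$ & $(1/a,\ 1/a,\ -b/a)$\\
\textup{(L2)} & $1-\{1-(1+kt)^{1/a}\}^b$ & $a<0<b<1$ & $(b,\ 1,\ -1/a)$\\
\textup{(L3)} & $1-(1+kt^{1/a})^b$ & $a\le b<0$ & $(b/a,\ -1/a,\ -1/a)$
\end{tabular}
\end{center}
For these forms, $1-\psi(t)=ct^\alpha\{1-c't^{\alpha'}+o(t^{\alpha'})\}$ as $t\downarrow0$.
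\item[(c)] In every case, $1-\psi(t)=ct^\alpha\{1+O(t^\epsilon)\}$ as $t\downarrow0$, for some $\alpha\in(0,1]$. The exponent $\alpha$ is rational unless $\psi$ has one of the forms \textup{(L1)--(L3)}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Eq.~\eqref{eq:algtype}, $\phi'(u)$ is algebraic over $\CC(Y(u))$. Since $Y$ is entire, $\phi'$ has convergent Puiseux expansions at $u=0$ and $u=1$. Integrating the latter gives the last assertion. At zero, $\phi'(u)=-cu^r\{1+O(u^\epsilon)\}$ with $r\in\QQ$, and $r\le-1$ by strictness. If $r<-1$, then $\psi(t)\sim ct^{1/(r+1)}$. If $r=-1$, then $\phi(u)=-c\log u+\text{const}+O(u^\epsilon)$, which gives the exponential form.

(b) A strict generator of power type has $u_0=0$, $a<0$ and $t_0<0$, and the claims are clear. For the Lam\'e type, $t_0\le0$. Put $z=A(t-t_0)^{1/a}$, and let $t\to\infty$.
\begin{itemize}
\item If $a>0$, then $|z|\to\infty$. This forces $u_0=0$ and $b<0$, and $\psi(t)\sim ct^{b/a}$.
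\item If $a<0$, then $z\to0$. This forces $u_0\ne0$, and $\psi=u_0\{1-(1-z)^b\}\sim ct^{1/a}$.
\end{itemize}
Now let $t\downarrow0$. If $t_0<0$ and $u_0\ne1$, then $1-z(0)\ne0$, and $\psi$ is analytic at $0$. If $t_0=0$ and $u_0\ne1$, then $z$ stays bounded, so $a>0$, and we obtain (L1). If $u_0=1$, then $a<0$ and $1-\psi=(1-z)^b$. The condition $\psi(0)=1$ then gives (L2) when $t_0<0$, and (L3) when $t_0=0$. The exponents follow from the binomial series. Convexity requires $\alpha\le1$, which gives the stated ranges.

(c) This follows from (a) and (b). If $\psi$ is analytic at $0$, then $\psi'(0)<0$ by convexity, and $\alpha=1$.
\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:lower}.} If $\psi$ is not strict, then $C(u,u)=0$ as soon as $2\phi(u)\ge t^*$. Otherwise Lemma~\ref{lem:tails} applies. If $\psi(t)\sim ct^{-\beta}$, then $\lambda_L=2^{-\beta}>0$. If $\psi(t)\sim ce^{-c't}$, then $C(u,u)=\psi(2\phi(u))\sim u^2/c$. \hfill$\square$

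\medskip
\noindent\emph{Proof of Proposition~\ref{prop:upper}.} Let $\alpha\in(0,1)$ and $a=1/\alpha$. Take a positive integer $n$ such that $b=1-n(a-1)<0$. The BB1 generator $\psi(t)=(1+t^{1/a})^b$ is completely monotone and has $\lambda_U=2-2^\alpha$. With $z=-t^{1/a}$, it satisfies $|\psi'|=c|z(1-z)^n|^{1-a}$, so the copula is tractable by Lemma~\ref{lem:radical}. If $\alpha<3/4$, we can take $n=3$, and the copula is explicitly tractable. This proves (b) and the first half of (a).

For $0<p\le1$, let $\psi(t)=1-(1+t^{-p})^{-1/p}$, a special case of the integrated Mittag-Leffler generator in \cite{Joe2014}. The function $-\psi'(t)=(1+t^p)^{-1-1/p}$ is completely monotone, and both $\psi$ and $\psi'$ have explicit inverses. Since $1-\psi(t)=t-t^{1+p}/p+o(t^{1+p})$, the diagonal of the survival copula at $u=1-\psi(t)$ is
\begin{align}
2\{1-\psi(t)\}-\{1-\psi(2t)\}\sim\frac{2^{1+p}-2}{p}\,u^{1+p}. \notag
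\end{align}
So $\kappa_U=1+p$, which completes (a).

For (c), suppose that $\alpha=\log_2(2-\lambda_U)$ is irrational. By Lemma~\ref{lem:tails}, $\psi$ has one of the forms (L1)--(L3), and $a\ne b$. In the notation of Eq.~\eqref{eq:R}, the numbers $|1-a|$, $|b-1|$, $|a-b|$ equal $|\gamma|$ times the positive integers $|m|$, $|n|$, $|m+n|$. By Lemma~\ref{lem:radical}, these integers are at most $4$. So each of the three numbers is at least a quarter of any other. It follows that
\begin{align}
\text{in (L1):}&\quad a-1\ge(a-b)/4>a/4, &&\text{so }\alpha=1/a<3/4;\notag\\
\text{in (L2):}&\quad 1-b\ge(1-a)/4>1/4, &&\text{so }\alpha=b<3/4;\notag\\
\text{in (L3):}&\quad b-a\ge(1-a)/4>-a/4, &&\text{so }\alpha=b/a<3/4.\notag
\end{align}
In each case $\lambda_U>2-2^{3/4}$. \hfill$\square$

\section{Proofs of Propositions \ref{prop:families} and \ref{prop:fra}}
\label{app:families}

\noindent\emph{Proof of Proposition~\ref{prop:families}.} For $\delta>1$, the Gumbel and BB6 copulas have $\kappa_L=2^{1/\delta}\in(1,2)$, so they are not tractable by Proposition~\ref{prop:lower}. For $\delta=1$, they reduce to the independence and Joe copulas. The Joe copula is BB8 with $\delta=1$. For the three remaining families, $t$, $\psi$ and $z$ below are explicit in one another:
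\begin{align}
\text{BB8:}&\quad z=\xi e^{-t}, && |\psi'|=c\,z(1-z)^{-r},\quad r=1-1/\theta;\notag\\
\text{BB7:}&\quad z=(1+t)^{-1/\delta}, && |\psi'|=c\,\{z(1-z)^{-r}\}^{1+\delta};\notag\\
\text{BB1:}&\quad z=-t^{1/\delta}, && |\psi'|=c\,\{|z|^r(1-z)\}^{-1-1/\theta}.\notag
\end{align}
If $r$ is rational, Lemma~\ref{lem:radical} shows that the copula is tractable. In lowest terms, $N$ is the denominator of $r$ for BB8 and BB7, and the sum of its numerator and denominator for BB1. The condition $N\le4$ gives the last column of the table. It remains to show that tractability forces $r\in\QQ$, and we may assume that $r\neq0$.

The BB8 generator decays exponentially, so by Lemma~\ref{lem:tails}(b) it must be of algebraic type. Then
\begin{align}
\phi'(u)=-\frac{\theta\delta(1-\delta u)^{\theta-1}}{1-(1-\delta u)^\theta} \notag
\end{align}
is algebraic over $\CC(Y(u))$ on $(0,1)$, and by continuation on $(0,1/\delta)$. Its leading exponent at $u=1/\delta$ is $\theta-1$, which is rational by Puiseux's theorem.

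The BB1 generator is given by the formula (L1) with $(a,b)=(\delta,-1/\theta)$. The BB7 generator is given by the formula (L2) with $(a,b)=(-\delta,1/\theta)$. The expressions for $(\alpha,\alpha',\beta)$ in Lemma~\ref{lem:tails} hold whether or not $a,b$ are rational, and here $\alpha<1$. If the generator is of algebraic type, then $\alpha$ and $\beta$ are rational, and hence so are $\theta$, $\delta$ and $r$.

Otherwise the generator has one of the forms (L1)--(L3) with irrational exponents satisfying Eq.~\eqref{eq:lame}. For BB1 we have $\alpha=\alpha'$, which would force $b=\pm1$ in (L2) or (L3). For BB7 we have $\alpha'=1$, which would force $a=\pm1$ in (L1) or (L3). So the form is (L1) for BB1 and (L2) for BB7. In each case $(\alpha,\beta)$ determines $(a,b)$, and Eq.~\eqref{eq:lame} gives $r\in\QQ$. \hfill$\square$

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:fra}.} The point $(-1,-1)$ gives the independence copula. If $\eta>0>\theta$ are both rational, then $\psi$ is an algebraic function. These copulas are therefore tractable.

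For the converse, we use the following facts from Proposition~2 and Appendix~C of \cite{Hua2026}. For $\eta\le0$, $\lambda_L=0$ and $\kappa_L=2^{-\eta}$. For $\eta>0$, $\psi(t)\sim ct^{-(1-\eta)/\eta}$ at infinity. As $t\downarrow0$, $1-\psi(t)=W_\theta(t)+O(W_\theta(t)^2)$, and
\begin{align}
J_0(t)=t\Bigl\{1-\frac{1+o(1)}{\log(1/t)}\Bigr\},\qquad J_p(t)=t-p2^{1-p}t^{1+p}+o(t^{1+p})\quad(0<p<1). \label{eq:J}
\end{align}
Also $J_1(t)=t$ and $F_1(t)=t$.

Assume that the copula is tractable. Proposition~\ref{prop:lower} excludes $-1<\eta\le0$. If $\theta\ge0$ and $\alpha=1-\theta$, then Eq.~\eqref{eq:J} gives
\begin{align}
1-\psi(t)=\frac{t^\alpha}\alpha\Bigl\{1-\frac{1+o(1)}{\alpha\log(1/t)}\Bigr\}, \notag
\end{align}
contrary to Lemma~\ref{lem:tails}(c). So $p=-\theta\in(0,1]$.

\underline{If $\eta=-1$}, then $\psi=\exp(-J_p)$ and $\lambda_L=0$. By Lemma~\ref{lem:tails}, $J_p$ differs from an affine function by $O(e^{-\epsilon t})$. But $J_p$ is meromorphic at infinity, because $F_p$ is analytic at $0$ and $F_p^{-1}$ is analytic at $1$. Hence $J_p$ is affine, and $p=1$ by Eq.~\eqref{eq:J}.

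\underline{If $\eta>0$ and $\psi$ is of algebraic type}, then $(1-\eta)/\eta$ is rational by Lemma~\ref{lem:tails}(a). If $p<1$, then $1+p$ is an exponent in the Puiseux series of $\phi(1-y)$. So $\eta$ and $\theta$ are both rational.

\underline{If $\eta>0$ and $\psi$ is of power or Lam\'e type}, suppose first that $p<1$. Then $\alpha=1$, $\alpha'=p$, and $\psi$ is not analytic at $0$. So $\psi$ has the form (L3) with $a=b=-1/p$, and $k=1$ because $\psi'(0+)=-1$. Comparing the coefficients of $t^{1+p}$ gives $p^22^{1-p}=1$. This is impossible, since the left side is strictly increasing on $(0,1]$ and equals $1$ at $p=1$.

Hence $p=1$ and $\psi=G_\eta$. Suppose that $\eta$ is irrational. With $\ell=1+t+\sqrt{t(t+2)}$, we have
\begin{align}
\psi=Q^{-b_\eta},\qquad Q=\frac{\ell^\eta-2\eta+\ell^{-\eta}}{2(1-\eta)}. \notag
\end{align}
In the forest of Appendix~\ref{app:class}, consider the walk
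\begin{align}
[t]=[\ell],\quad[\log\ell],\quad[\ell^\eta]=[Q],\quad[\log Q],\quad[\psi], \notag
\end{align}
stopped at $[Q]=[\psi]$ if $b_\eta$ is rational. Consecutive rates are not rational multiples of each other, so this is the path from $[t]$ to $[\psi]$. Its first edge has rate $\ell'/\ell=1/\sqrt{t(t+2)}$.

On the other hand, for the power type this path is $[t]$, $[\log|t-t_0|]$, $[\psi]$. For the Lam\'e type it is $[t]$, $[\log|t-t_0|]$, $[z]$, $[\log|1-z|]$, $[\psi]$. In both cases the first edge has rate $1/(t-t_0)$, which is not proportional to $1/\sqrt{t(t+2)}$. This contradiction shows that $\eta$ is rational. \hfill$\square$

\end{document}
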